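# The Number of Markov Transitions Needed for Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional stochastic optimization (CSO), whose objective is $F(\xi)=\mathbb E[f(Z,\mathbb E[g(Z,X,\xi)|Z])]$, when $Z$ and $X|Z$ are simulated by Markov kernels. Alvarez and Jasra proposed a stochastic approximation scheme for this setting which discards all inner simulations after each update. We determine how much can be gained by making better use of them. Suppose that $f$ and $g$ have bounded and Lipschitz derivatives, that the inner noise and the initial optimality gap are bounded, and that the kernels satisfy Doeblin conditions, with constant $\varepsilon\le1/2$ for the inner ones. In the worst case over all dimensions and over non-convex $F$, the number of inner transitions needed to reach $\|\nabla F\|\le\delta$ is of order exactly $\varepsilon^{-1}\delta^{-4}$. The lower bound is statistical. It covers every method that uses the inner kernels only by sampling from them, even if $f$, $g$ and the law of $Z$ are known and computation is free. For a fixed outer Doeblin constant, a normalized, constant-step version of the scheme of Alvarez and Jasra is optimal up to logarithmic factors.

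## 1 Introduction

Let $Z$ and $X$ be random variables with values in $\mathsf Z$ and $\mathsf X$. Write $\pi$ for the law of $Z$ and $\nu_z$ for the law of $X$ given $Z=z$. For functions $g:\mathsf Z\times\mathsf X\times\mathbb R^k\to\mathbb R^k$ and $f:\mathsf Z\times\mathbb R^k\to\mathbb R$, the CSO objective is
$$F(\xi):=\mathbb E\left[f\left(Z,\mathbb E[g(Z,X,\xi)|Z]\right)\right].$$
Its gradient is $\nabla F(\xi)=\mathbb E[H(Z,\xi)]$, where
$$H(z,\xi):=\nu_z(\nabla g(z,\cdot,\xi))^\top\nabla f\big(z,\nu_z(g(z,\cdot,\xi))\big).$$
As $F$ need not be convex, we seek a point $\widehat\xi$ with $\|\nabla F(\widehat\xi)\|\le\delta$.

Alvarez and Jasra [1] treat the case where $\pi$ and $\nu_z$ are simulated by Markov kernels $K$ and $M_z$. They show that $H(z,\xi)$ has an unbiased estimator of finite variance, with a Lipschitz gradient as the only smoothness required of $f$. This estimator is then used within Markovian stochastic approximation (MSA).

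The scheme appears to leave much room for improvement. One update has infinite expected cost. The inner chains are also discarded after that update, although they remain valid at every other $\xi$, because the law of $(Z,X)$ does not depend on $\xi$. For an ordinary expectation of smooth functions, using each sample at two parameter values reduces the number of samples from $\delta^{-4}$ to $\delta^{-3}$ [5]. The order $\delta^{-3}$ is also attained for compositions of unconditional expectations [17].

We show that no such gain is possible for CSO under the dimension-free assumption (B1) below. We construct problems on which every method needs of order $\varepsilon^{-1}\delta^{-4}$ inner transitions, where $\varepsilon$ is the Doeblin constant of $M_z$. More precisely, of order $\delta^{-2}$ different values of $z$ must each receive of order $\varepsilon^{-1}\delta^{-2}$ transitions. The method may know $f$, $g$ and $\pi$ completely, store all of its output and perform any computation. It sees $M_z$ only by sampling, and the dimension of the example is very large. A variance-reduced scheme attains the bound up to a constant. For a fixed outer Doeblin constant, a version of the scheme in [1] attains it up to logarithms.

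Earlier complexity results for CSO assume exact sampling, which our lower bound includes as the case $\varepsilon=1/2$. Hu et al. [11] obtain the orders $\delta^{-6}$ and $\delta^{-5}$. Their lower bounds are for an abstract biased gradient oracle, and apply to CSO only through particular estimators. Multilevel gradients give $\delta^{-4}$ up to logarithms [8]. When $f$ is smoother than in [1], there are unbiased gradients of finite variance and finite expected cost [6], and exponents below four are attainable [7].

The closest lower bounds are those of Arjevani et al. [2], which give $\delta^{-3}$ for ordinary expectations under mean-square smoothness, and of Kwon et al. [12], which give $\delta^{-4}$ for a bilevel oracle under stochastic smoothness. Both count local queries to an unknown function, so they do not restrict a method that knows $f$ and $g$.

Our example borrows three ideas. A chain of about $\delta^{-2}$ blocks is used in [2, 4]. Coordinates that pass every test on a finite sample by chance are used in [14]. We also use Shamir's secret sharing scheme [15].

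The remainder is organized in the following way. Section 2 describes the algorithms and the cost model and states the results. Section 3 constructs the example. The lower bound is proved in Appendix A and the upper bounds in Appendix B.

## 2 Approach

Norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$, with or without subscripts, denote positive absolute constants. The value of $C$ may change from line to line. For a probability measure $m$ on $\mathsf X$, let $H(m;z,\xi)$ be $H(z,\xi)$ with $m$ in place of $\nu_z$. Inner chains start from a given law $\eta(\cdot|z)$.

### 2.1 MSA with Unbiased Gradients

We recall the estimator of [1], with the untruncated level distribution from its numerical section.

1. Draw $L$ from $\mathbb P_{\mathtt L}(l)\propto(l+4)\log^2(l+4)\,2^{-l}$, $l\ge1$.
2. Run $L$ independent chains with kernel $M_z$. The first makes $2$ transitions, and the $p$-th makes $2^{p-1}$ for $p\ge2$. Let $m_l$ be the empirical probability measure of all states of the first $l$ chains.
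3. Return $\widehat H(z,\xi)=\{H(m_L;z,\xi)-H(m_{L-1};z,\xi)\}/\mathbb P_{\mathtt L}(L)$, omitting the second term if $L=1$.

In [1] the pooled weights sum to $1+l2^{-l}$. We normalize them because our $g$ need not be bounded. Starting from $\xi_0=0$, the MSA recursion with constant step $\gamma$ is
$$Z_j\sim K(Z_{j-1},\cdot),\qquad \xi_j=\xi_{j-1}-\gamma\widehat H(Z_j,\xi_{j-1}),\qquad j=1,\dots,n.$$
The output $\widehat\xi$ is chosen uniformly from $\xi_0,\dots,\xi_{n-1}$.

### 2.2 A Variance-Reduced Scheme

The second scheme applies the recursive estimator of [5] to each level of a multilevel decomposition; see [10] for related combinations. Let $\varepsilon$ and $\varepsilon_K$ be the Doeblin constants in (B1) below. Fix $L\in\mathbb N$, and for $0\le l\le L$ set
$$q_l=2^{L-l},\qquad A_l=(1+\min\{l,L-l\})^4.$$

To draw a *level-$l$ sample*, advance the outer chain by $\lceil1/\varepsilon_K\rceil$ steps. At the state $z$ reached, run a new inner chain for $\lceil4^l/\varepsilon\rceil$ steps. Let $m'_r$ be the empirical measure of its first $\lceil4^r/\varepsilon\rceil$ states. The sample is the function
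$$\Delta_l(\xi)=H(m'_l;z,\xi)-H(m'_{l-1};z,\xi),$$
with the second term omitted if $l=0$.

Set $\xi_0=0$. For $j=0,\dots,4^L-1$, proceed as follows.

1. For each $l$ such that $q_l$ divides $j$, let $v_{l,j}$ be the average of $\Delta_l(\xi_j)$ over $A_lq_l^2$ new samples.
2. For every other $l$, let $v_{l,j}$ be $v_{l,j-1}$ plus the average of $\Delta_l(\xi_j)-\Delta_l(\xi_{j-1})$ over $A_lq_l$ new samples.
3. Set $v_j=\sum_lv_{l,j}$ and $\xi_{j+1}=\xi_j-2^{-L}v_j/\|v_j\|$, with no move if $v_j=0$.

The output is chosen uniformly from $\xi_0,\dots,\xi_{4^L-1}$.

### 2.3 General Methods

A *method* is any randomized procedure of the following kind. At each step it chooses a pair $(z,x)$, as a measurable function of what it has seen and of its own randomness, and receives a draw from $M_z(x,\cdot)$. When it stops, it returns $\widehat\xi\in\mathbb R^k$. The method may depend in any way on $f$, $g$, $\pi$, $K$ and $\varepsilon$.

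We write $N_z$ for the number of transitions made at $z$. The *cost* is $\sum_zN_z$. Outer transitions, storage and evaluations of $f$ and $g$ are not charged. The density of $\nu_z$ cannot be evaluated. In [1] an unnormalized density is assumed to be available, but the algorithm uses it only through the kernels.

### 2.4 Theory

We work under the following assumption.

**(B1)**

1. The kernels $K$ and $M_z$ leave $\pi$ and $\nu_z$ invariant. There are $\varepsilon,\varepsilon_K\in(0,1]$ and probability measures $\kappa,\kappa'$ such that $M_z(x,\cdot)\ge\varepsilon\kappa$ and $K(z,\cdot)\ge\varepsilon_K\kappa'$ for all $z,x$.
2. For all arguments, $\|g(z,x,\xi)-g(z,x',\xi)\|\le1$, $\|\nabla g(z,x,\xi)\|\le1$ and $\|\nabla f(z,u)\|\le1$.
3. For all $z,x$, the maps $u\mapsto\nabla f(z,u)$ and $\xi\mapsto\nabla g(z,x,\xi)$ are $1$-Lipschitz.
4. $F$ is finite and $F(0)-\inf F\le1$.

This is a quantitative form of assumption (A1) of [1], with boundedness of $g$ replaced by boundedness of its oscillation in $x$. The conditions on $K$, on the regularity of $\nabla g$ and on $F(0)$ are added to obtain finite-time guarantees. Our main result is the following.

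**Proposition 2.1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\in(0,\delta_0]$, $\varepsilon\in(0,1/2]$ and $Q\in\mathbb N$. Then there exist a dimension $k$, finite spaces $\mathsf Z,\mathsf X$, functions $f,g$, and a finite family of choices of $(\nu_z,M_z)_{z\in\mathsf Z}$, each satisfying (B1) with $\pi$ uniform and $K(z,\cdot)=\pi$, for which the following holds. For every method, there is a member of the family under which the three events below occur together with probability at most $1/8$:*

1. *$\|\nabla F(\widehat\xi)\|\le\delta$;*
2. *the cost is at most $Q$;*
3. *fewer than $c\delta^{-2}$ states $z$ have $N_z\ge c\varepsilon^{-1}\delta^{-2}$.*

*In particular, if $Q\ge c^2\varepsilon^{-1}\delta^{-4}$, then under this member*
$$\mathbb P\Big(\|\nabla F(\widehat\xi)\|\le\delta\ \text{ and }\ \sum_zN_z<c^2\varepsilon^{-1}\delta^{-4}\Big)\le\frac18 .$$

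The result concerns the realized cost, so it is informative for methods of infinite expected cost. The example also satisfies (A1) of [1] on every bounded parameter set, and $F$ has a global minimizer of norm at most $4$. The next two results show that the bound is sharp.

**Proposition 2.2.** *Assume (B1) and let $\delta\in(0,1)$. Run the scheme of Section 2.2 with $L=\lceil\log_2(C/\delta)\rceil$, for a sufficiently large $C$. Then $\|\nabla F(\widehat\xi)\|\le\delta$ with probability at least $3/4$. The scheme makes $\mathcal O(\varepsilon^{-1}\delta^{-4})$ inner and $\mathcal O(\varepsilon_K^{-1}\delta^{-3})$ outer transitions.*

**Proposition 2.3.** *Assume (B1) and let $\delta\in(0,1)$. Run the scheme of Section 2.1 with $n=\lceil C(\varepsilon\varepsilon_K)^{-1}\delta^{-4}\rceil$ and $\gamma=(\varepsilon\varepsilon_K/n)^{1/2}$, for a sufficiently large $C$. Then, with probability at least $3/4$, we have $\|\nabla F(\widehat\xi)\|\le\delta$ and the cost is $\mathcal O(n(\log n\,\log\log n)^2)$.*

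The implied constants are absolute. Thus, for fixed $\varepsilon_K$, no change to the estimator or the optimizer improves the worst-case cost in Proposition 2.3 by more than a factor of order $(\log n\,\log\log n)^2$.

## 3 Example

The example contains many indices, each with a secret label. An outer state carries the labels of $15/16$ of the indices, but these can only be read after more than $s$ independent inner draws, where $s\asymp\delta^{-2}$. Any $s$ outer states together miss a fraction at least $32^{-s}$ of the indices.

The parameter has blocks $t=0,\dots,5s$, and the coordinates of block $t$ are tuples of $2^t$ labelled indices. The gradient is large unless most correctly labelled tuples are switched on in every block. In the last block the tuples are so long that most of them contain a missed index.

### 3.1 Framework

Fix an integer $s\ge9$ and set
$$T=5s,\qquad R=2\sqrt{T+1},\qquad\lambda=(8s)^{-1/2},$$
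so that $1\le\lambda R\le2$. Let $\mathbb F$ be a finite field with more than $2s$ elements. Its size is chosen in Appendix A.3.

**Parameter space.** Let $\mathsf Z$ have $2^{s+5}$ elements. An *index* is a subset $i\subset\mathsf Z$ of size $|\mathsf Z|/16$, and $\mathsf V$ is the set of all indices. Put
$$\mathsf E=\mathsf V\times\mathbb F,\qquad\Omega=\bigsqcup_{t=0}^T\mathsf E^{2^t}.$$
Give each $\omega\in\mathsf E^{2^t}$ the mass $\mu(\omega)=|\mathsf V|^{-2^t}$, and let $\mathcal H=L^2(\Omega,\mu)$. This is a finite-dimensional Euclidean space, and gradients are taken in its inner product. The restriction of $y\in\mathcal H$ to block $t$ is written $y_t$.

Given labels $\theta\in\mathbb F^{\mathsf V}$, call $\omega$ *correct* if each of its entries has the form $(i,\theta_i)$. The correct tuples of block $t$ form a copy of $\mathsf V^{2^t}$ with the uniform probability measure. Let $P_\theta$ be the orthogonal projection that sets all other coordinates to zero.

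**Inner kernels.** Let $\mathcal P$ be the set of polynomials of degree at most $s$ with coefficients in $\mathbb F^{\mathsf V}$. Define $\theta^z\in\mathbb F^{\mathsf V}$ by $\theta^z_i=\theta_i$ if $z\notin i$, and $\theta^z_i=0$ otherwise. A member of the family is specified by $\theta$ and by polynomials $p_z\in\mathcal P$ with $p_z(0)=\theta^z$.

Fix a set $\mathsf B$ of $2s$ non-zero elements of $\mathbb F$, and let
$$\mathsf X=\{\circ\}\cup\big(\{-1,1\}^\Omega\times\mathsf B\times\mathbb F^{\mathsf V}\big).$$
A *fresh draw* at $z$ is a triple $(\sigma,\beta,p_z(\beta))$. Here $\beta$ is uniform on $\mathsf B$. The independent *mask* $\sigma$ equals $1$ on correct tuples and has independent uniform signs elsewhere. Let $\nu_z$ be the equal mixture of the point mass at $\circ$ and the law of a fresh draw. Set
$$M_z(x,A)=(1-2\varepsilon)\mathbb 1_A(x)+2\varepsilon\nu_z(A).$$
This kernel is $\nu_z$-reversible and satisfies (B1) 1 with $\kappa$ the point mass at $\circ$. We take $\eta(\cdot|z)$ uniform on $\mathsf X$.

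Let $\mathcal K$ be a Euclidean space with orthonormal basis $(e_{\beta,a})_{\beta\in\mathsf B,\,a\in\mathbb F^{\mathsf V}}$. For $p\in\mathcal P$ put
$$\bar v_p=\frac1{4s}\sum_{\beta\in\mathsf B}e_{\beta,p(\beta)}.$$
Distinct polynomials differ at $s$ or more points of $\mathsf B$. Hence
$$\|\bar v_p-\bar v_{p'}\|\ge\frac{\sqrt{2s}}{4s}=\lambda\qquad(p\ne p').\tag{3.1}$$

### 3.2 Model

**A staircase.** Let $d(u)$ be the distance from $u\in\mathbb R$ to $\{0\}\cup\{|u|\ge1\}$, and define
$$G(y)=-\sum_{\omega}\mu(\omega)\int_0^{y(\omega)}d(u)\,du .$$
Then $\nabla G(y)(\omega)=-d(y(\omega))\le0$. The map $\nabla G$ is $1$-Lipschitz and $\|\nabla G(y)\|\le\|y\|$.

Let $\mathcal L$ consist of those $y\in\mathcal H$ with $\nabla G(y)=0$ whose support has mass at most one in each block.

**A push on the flat parts.** For $y\in\mathcal L$, let $\varphi_t$ be the indicator of the support of $y_t$. Put $r_t=\|\varphi_t\|^2$ and $r_{-1}=1$, and set
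$$w_t=\big(r_{t-1}-\tfrac12\big)_+\big(\tfrac34-r_t\big)_+,\qquad\widehat w=\frac{w}{\max\{1,\|w\|\}}\in\mathbb R^{T+1}.$$

For $z\in\mathsf Z$ and $p\in\mathcal P$ let $\mathsf A_{z,p}=\{(i,p(0)_i):z\notin i\}\subset\mathsf E$. Let $\Pi_{z,p}$ act on functions on $\mathsf E$ by replacing their values on $\mathsf A_{z,p}$ by the average of those values, leaving the rest unchanged. It is an orthogonal projection and a Markov operator, and so are its tensor powers. Define $b_z(y,p)\in\mathcal H$ by
$$b_z(y,p)_t=\widehat w_t\,(1-\varphi_t)\,\psi_t,\qquad\psi_0=\mathbb 1_{\mathsf A_{z,p}},\qquad\psi_t=\Pi_{z,p}^{\otimes2^t}(\varphi_{t-1}\otimes\varphi_{t-1})\quad(t\ge1).$$

**Lemma 3.1.** *There is $C_0\ge1$ such that, for each $z$, there is a function $h_z:\mathcal H\times\mathcal K\to\mathbb R$ with $|h_z|\le C_0$, $\|\nabla h_z\|\le C_0$ and $C_0$-Lipschitz gradient, satisfying*
$$\nabla h_z(y,\bar v_p/\lambda)=(-b_z(y,p),0)\qquad\text{for all }y\in\mathcal L,\ p\in\mathcal P.$$

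The proof is in Appendix A.1. Note that $h_z$ does not depend on the member of the family.

**The functions $f$ and $g$.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $J(y)=\zeta(\|y\|/R)\,y$. Then $\|J\|\le3R$, $\|DJ\|\le C$ and $\|D^2J\|\le C/R$. Put
$$\Phi_z(y,v)=G(J(y))+\frac{h_z(y,v)}{6C_0}.$$
The gradient of $\Phi_z$ is $C$-Lipschitz and bounded by $CR$. Choose $C_1$ so that the gradient of $y\mapsto\Phi_z(P_\theta J(y),v)$ is always bounded by $C_1R$, and let
$$W(y)=(C_1+1)\int_0^{\|y\|}\min\{(u-R)_+,R\}\,du .$$

For $\xi\in\mathcal H$ and $x=(\sigma,\beta,a)$ define
$$g(z,x,\xi)=c_1\Big(2\lambda\,\sigma J(\xi/\lambda),\ e_{\beta,a},\ \lambda^2W(\xi/\lambda)\Big),$$
where $\sigma$ acts by pointwise multiplication. For $x=\circ$, replace the first two components by zero. Finally let
$$f(z,(y,v,u))=c_2\Big\{\lambda^2\,\Phi_z\Big(\frac y{c_1\lambda},\frac v{c_1\lambda}\Big)+\frac u{c_1}\Big\}.$$
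We append unused coordinates to $\xi$ so that $\xi$ and $g$ have the same dimension $k$. The functions $f$ and $g$ are the same for all members of the family.

Since $1\le\lambda R\le2$, conditions (B1) 2–3 hold if first $c_1$ and then $c_2$ are chosen small enough. The mean of a mask acts as $P_\theta$, so
$$F(\xi)=c_2\lambda^2\Psi(\xi/\lambda),\qquad\Psi(y)=\frac1{|\mathsf Z|}\sum_z\Phi_z\big(P_\theta J(y),\bar v_{p_z}/\lambda\big)+W(y).\tag{3.2}$$
On the range of $P_\theta$ we have $|G\circ J|\le T+1$. Thus $\Psi(0)-\inf\Psi\le CT$, and (B1) 4 also holds for small $c_2$.

For $\|y\|\ge2R$ the radial derivative of $\Psi$ is at least $R$. Hence $F$ has a minimizer of norm at most $2\lambda R\le4$.

### 3.3 Remarks

The experiments in [1] truncate the level distribution. The example shows how far this can be taken, whichever estimator is used. A scheme that makes at most $2^{s/2}$ outer transitions visits distinct states with probability at least $63/64$. If it makes fewer than $c\varepsilon^{-1}\delta^{-2}$ inner transitions per visit, then by Proposition 2.1, with $Q$ large enough, it fails with probability greater than $3/4$ on some member of the family. So even exponentially many short runs do not replace the long ones.

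The dimension $k$ is at least triply exponential in $\delta^{-2}$, and we have not tried to reduce it. The result determines the best dimension-free guarantee. It makes no claim for fixed $k$, for convex $F$, or for classes with bounds on higher derivatives of $f$.

## Appendix A: Proof of Proposition 2.1

### A.1 Proof of Lemma 3.1

We use the Hilbert space extension theorem of Wells [16] and Le Gruyer [13]; see also [3].

> Let $\mathcal S$ be a subset of a Hilbert space. Let $\alpha$ be a real function and $\mathbf a$ a vector field on $\mathcal S$. Suppose that, for all $u,u'\in\mathcal S$,
> $$|\alpha(u')-\alpha(u)-\langle\mathbf a(u),u'-u\rangle|\le\Lambda\|u-u'\|^2,\qquad\|\mathbf a(u)-\mathbf a(u')\|\le\Lambda\|u-u'\|.$$
> Then there is a differentiable $h$ on the whole space with $h=\alpha$ and $\nabla h=\mathbf a$ on $\mathcal S$, whose gradient is $C\Lambda$-Lipschitz for an absolute constant $C$.

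Fix $z$. Let $\mathcal S_0=\{(y,\bar v_p/\lambda):y\in\mathcal L,\ p\in\mathcal P\}$, and let $\mathcal S_1$ be the set of points at distance at least one from $\mathcal S_0$. Take $\alpha=0$ on $\mathcal S_0\cup\mathcal S_1$. Take $\mathbf a=(-b_z(y,p),0)$ on $\mathcal S_0$ and $\mathbf a=0$ on $\mathcal S_1$.

We have $0\le\psi_t\le1$ and $\|\psi_t\|\le1$. Therefore $0\le b_z\le1$ pointwise and $\|b_z\|\le\|\widehat w\|\le1$. It follows that both conditions hold with $\Lambda=2$ for pairs at distance at least one. They are trivial for pairs in $\mathcal S_1$. By (3.1), it remains to consider $y,y'\in\mathcal L$ with the same $p$.

The function $b_z(y,p)$ vanishes where $y\ne0$. Also $|y'|\le|y'|^2$ pointwise. Hence
$$|\langle b_z(y,p),y'-y\rangle|\le\sum_{\omega:\,y(\omega)=0}\mu(\omega)\,y'(\omega)^2\le\|y-y'\|^2 .$$

For the second condition, use primes for the quantities built from $y'$. Where the two supports differ, $|y-y'|\ge1$, so $\|\varphi_t-\varphi'_t\|\le\|y_t-y'_t\|$. Moreover
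$$|r_t-r_t'|\le2\|\varphi_t-\varphi_t'\|,\qquad\|\psi_t-\psi_t'\|\le2\|\varphi_{t-1}-\varphi'_{t-1}\|\quad(t\ge1),\qquad\psi_0=\psi_0'.$$
The map $w\mapsto\widehat w$ is the projection onto the unit ball, so $\|\widehat w-\widehat w'\|\le C\|y-y'\|$. Finally,
$$\|b_z(y,p)_t-b_z(y',p)_t\|\le|\widehat w_t-\widehat w'_t|+\|\varphi_t-\varphi'_t\|+\|\psi_t-\psi'_t\| .$$
Summing squares over $t$ gives the second condition with an absolute constant.

Let $h_z$ be the extension. Every point is within distance one of $\mathcal S_0\cup\mathcal S_1$, where $h_z=0$ and $\|\nabla h_z\|\le1$. Thus $h_z$ and $\nabla h_z$ are bounded by an absolute constant. $\square$

### A.2 A Lower Bound on the Gradient

Fix a member of the family. Identify functions supported on $\{(i,\theta_i):i\in\mathsf V\}$ with $L^2(\mathsf V)$, under the uniform law. The operator $\Pi_{z,p_z}$ preserves this space. It acts there as the projection $\Pi_z$ which averages over $\{i:z\notin i\}$.

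**Lemma A.1.** *For every $N\ge1$, the operator $|\mathsf Z|^{-1}\sum_z\Pi_z^{\otimes N}$ fixes constants and has norm at most $1/15$ on the mean-zero functions in $L^2(\mathsf V^N)$.*

*Proof.* Let $I$ be a uniform index, so that $\mathbb P(z\in I)=1/16$. Let $\phi\in L^2(\mathsf V)$ have mean zero. Then $\mathbb E[\phi(I);z\notin I]=-\mathbb E[\phi(I);z\in I]$, and the Cauchy–Schwarz inequality gives
$$\langle\phi,\Pi_z\phi\rangle=\mathbb E[\phi(I)^2;z\in I]+\tfrac{16}{15}\,\mathbb E[\phi(I);z\in I]^2\le\tfrac{16}{15}\,\mathbb E[\phi(I)^2;z\in I].$$
Each index contains $1/16$ of the states. The average over $z$ is therefore at most $\|\phi\|^2/15$.

Write $L^2_0$ for the mean-zero subspace of $L^2(\mathsf V)$. The mean-zero subspace of $L^2(\mathsf V^N)$ is the orthogonal sum over $j=1,\dots,N$ of
$$\mathbb 1^{\otimes(j-1)}\otimes L_0^2\otimes L^2(\mathsf V)^{\otimes(N-j)} .$$
Each summand is invariant under every $\Pi_z^{\otimes N}$. As a quadratic form, $\Pi_z^{\otimes N}$ lies between zero and the projection that applies $\Pi_z$ to the $j$-th factor only. The one-factor bound therefore holds on each summand. $\square$

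**Lemma A.2.** *There is $c_3>0$ such that $\|\nabla\Psi(y)\|\ge c_3$ in each of the following cases:*

1. *$\|y\|\ge2R$;*
2. *the correct tuples $\omega$ of block $T$ with $|y(\omega)|\ge1/2$ have mass at most $5/8$.*

*Proof.* The first case was noted after (3.2). Suppose that we are in the second case and that $\|y\|<2R$.

Round $P_\theta y$ to a point $y^\circ\in\mathcal L$: send a value $u$ to $0$ if $|u|<1/2$, and to $\operatorname{sign}(u)\max\{1,|u|\}$ otherwise. With $D=-\nabla G(P_\theta y)\ge0$ we have $\|P_\theta y-y^\circ\|=\|D\|$. Let $\varphi_t,r_t,w_t$ refer to $y^\circ$, and put
$$\bar b=\frac1{|\mathsf Z|}\sum_zb_z(y^\circ,p_z).$$
This function is non-negative and supported on correct tuples.

*Step 1: $\|\bar b\|\ge1/768$.* Since $r_T\le5/8$, there is a first $t$ with $r_t\le5/8$. For this $t$ we have $w_t\ge1/64$, and so $\|\widehat w\|\ge1/64$.

Now take any $t$ with $w_t>0$, so that $r_{t-1}>1/2$ and $r_t<3/4$. Let $\bar\psi_t$ be the average of $\psi_t$ over $z$, viewed as a function on $\mathsf V^{2^t}$. If $t\ge1$, the indicator $\varphi_{t-1}\otimes\varphi_{t-1}$ has mean $r_{t-1}^2$ and standard deviation at most $1/2$. By Lemma A.1, $\|\bar\psi_t-r_{t-1}^2\|\le1/30$. Hence
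$$\|(1-\varphi_t)\bar\psi_t\|\ge r_{t-1}^2\sqrt{1-r_t}-\tfrac1{30}\ge\tfrac18-\tfrac1{30}\ge\tfrac1{12}.$$
If $t=0$, then $\bar\psi_0=15/16$ and the bound $1/12$ holds again. Thus $\|\bar b\|\ge\|\widehat w\|/12\ge1/768$.

*Step 2: the push cannot be cancelled.* The map $J$ is the identity near $y$ and near $P_\theta y$. By (3.2) and Lemma 3.1,
$$\nabla\Psi(y)=-D-\frac{\bar b}{6C_0}+\tau y+E,\qquad\|E\|\le\frac{\|D\|}6,\tag{A.1}$$
where $\tau y=\nabla W(y)$. Here $\tau\ge0$, and $\tau=0$ unless $\|y\|>R$.

Both $D$ and $\bar b$ are supported on the set $\Omega'$ of correct tuples with $|y(\omega)|<1$. The restriction of $y$ to $\Omega'$ has norm at most $\sqrt{T+1}=R/2$. If $\tau>0$, its restriction to the complement thus has norm at least $\|y\|/2$. Restricting (A.1) to that complement gives
$$\tau\|y\|\le2\big(\|\nabla\Psi(y)\|+\|E\|\big),$$
which also holds if $\tau=0$. Since $D$ and $\bar b$ are non-negative,
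$$\frac12\Big(\|D\|+\frac{\|\bar b\|}{6C_0}\Big)\le\Big\|D+\frac{\bar b}{6C_0}\Big\|\le3\|\nabla\Psi(y)\|+3\|E\|\le3\|\nabla\Psi(y)\|+\frac{\|D\|}2 .$$
Therefore $\|\nabla\Psi(y)\|\ge\|\bar b\|/(36C_0)$. $\square$

### A.3 What a Method Can Learn

Choose the member of the family at random. The labels $\theta_i$ and the non-constant coefficients of the $p_z$ are independent and uniform. If the method asks for more than $Q$ transitions, stop it and return $0$. This changes nothing on the event that its cost is at most $Q$.

Each transition is a fresh draw with probability $\varepsilon$. Otherwise it returns its starting point or $\circ$. Call $z$ *open* if its fresh draws contain more than $s$ distinct points $\beta$, and let $S$ be the set of open states at the end of the run.

For $i\in\mathsf V$ and $\|y\|<2R$, let $\mathcal G_i(y)$ be the set of labels $\ell\in\mathbb F$ such that $(i,\ell)$ is an entry of some $\omega\in\mathsf E^{2^T}$ with $|y(\omega)|\ge1/2$. For $\|y\|\ge2R$ put $\mathcal G_i(y)=\emptyset$. Then
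$$|\mathcal G_i(y)|\le n_1:=16R^2\,2^T|\mathsf V|^{2^T}.$$
Let $n_2=\sum_{t=0}^T|\mathsf V|^{2^t}$ be the number of correct tuples. Neither $n_1$ nor $n_2$ depends on $\mathbb F$. We may therefore choose $\mathbb F$ with
$$|\mathbb F|\ge16\,|\mathsf V|\,n_1\,2^{Qn_2}.$$

**Lemma A.3.** *With probability at least $15/16$, we have $\theta_i\notin\mathcal G_i(\widehat\xi/\lambda)$ for every index $i\supset S$.*

*Proof.* Generate masks $\sigma^1,\dots,\sigma^Q$ in advance, independently given $\theta$, and use them in order. For each $z$, also generate in advance the types of its transitions and its sequence of points $\beta$.

A Vandermonde matrix $(\beta_r^j)_{1\le r,j\le s}$ with distinct non-zero nodes is invertible. Hence the values of $p_z$ at the first $s$ distinct points of its sequence are independent and uniform, given $\theta$ and the sequence. Together with $p_z(0)=\theta^z$, they determine $p_z$ by interpolation. Let $U$ collect these values, the sequences, the transition types and the randomness of the method. Then $U$ is independent of $(\theta,\sigma^1,\dots,\sigma^Q)$.

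Fix $i$, and write $\theta_{-i}$ for the other labels. Consider a modified run with the same masks and the same $U$, in which $\theta_i$ is replaced by $0$ in every interpolation. Its output $\widehat\xi^{(i)}$ is a function of $(\theta_{-i},\sigma^1,\dots,\sigma^Q,U)$. Interpolation is only needed at open states, and $\theta^z$ does not involve $\theta_i$ when $z\in i$. By induction over the steps, the two runs coincide on $\{S\subset i\}$.

Call $\ell\in\mathbb F$ *compatible* if all $Q$ masks equal $1$ on every tuple that would be correct if $\theta_i$ were $\ell$. All compatible labels have the same likelihood. So, given $(\theta_{-i},\sigma^1,\dots,\sigma^Q,U)$, the label $\theta_i$ is uniform on the set $\mathcal C$ of compatible labels.

For $\ell\ne\theta_i$, compatibility is decided by the signs on tuples that contain $(i,\ell)$ and no other label for $i$. These sets of tuples are disjoint for different $\ell$. Given $\theta$, the labels $\ell\ne\theta_i$ are thus compatible independently, with a common probability $\rho\ge2^{-Qn_2}$. Consequently
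$$\mathbb P\big(\theta_i\in\mathcal G_i(\widehat\xi^{(i)}/\lambda)\big)\le n_1\,\mathbb E\Big[\frac1{|\mathcal C|}\Big]=n_1\,\mathbb E\Big[\frac1{1+\mathrm{Bin}(|\mathbb F|-1,\rho)}\Big]\le\frac{n_1}{|\mathbb F|\rho}\le\frac1{16|\mathsf V|}.$$
A union bound over $i$ completes the proof. $\square$

### A.4 Conclusion

Suppose that $|S|\le s$ and that the event of Lemma A.3 holds. Since $s\le|\mathsf Z|/32$, the fraction of indices that contain $S$ is
$$\prod_{j=0}^{|S|-1}\frac{|\mathsf Z|/16-j}{|\mathsf Z|-j}\ge32^{-s}=2^{-T}.$$

Put $y=\widehat\xi/\lambda$. If $\|y\|<2R$, a correct tuple of block $T$ with $|y(\omega)|\ge1/2$ contains none of these indices. Such tuples have mass at most $(1-2^{-T})^{2^T}\le e^{-1}<5/8$. So one of the two cases of Lemma A.2 applies, and
$$\|\nabla F(\widehat\xi)\|\ge c_2c_3\lambda=c_4s^{-1/2}.$$
Choose $s=\lfloor c_4^2/(2\delta^2)\rfloor$, with $\delta_0$ small enough that $s\ge9$. Then $\|\nabla F(\widehat\xi)\|>\delta$.

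It remains to relate $S$ to the numbers $N_z$. Let $N=\lfloor s/(11\varepsilon)\rfloor$. The probability that the first $N$ transitions at a given $z$ include $s$ fresh draws is at most
$$\binom Ns\varepsilon^s\le(e/11)^s\le4^{-s}.$$
The probability that this happens for some $z$ is at most $2^{5-s}\le1/16$. Outside this event, every open state has $N_z>s/(11\varepsilon)$.

Choose $c$ so that $c\delta^{-2}\le s/11$ for all $\delta\le\delta_0$. Outside the two exceptional events, event 3 of the proposition implies $|S|\le s$, and hence excludes event 1. Averaged over the family, the three events therefore occur together with probability at most $1/8$. The same bound holds for at least one member.

Finally, a cost below $c^2\varepsilon^{-1}\delta^{-4}\le Q$ implies events 2 and 3. This gives the last assertion. $\square$

## Appendix B: Proofs of Propositions 2.2 and 2.3

### B.1 Preliminary Bounds

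Consider a chain with invariant law $\nu$ whose $j$-step kernel is within $(1-a)^j$ of $\nu$ in total variation, from every starting point. This holds under a Doeblin condition with constant $a$. Let $\phi$ be vector-valued with $\|\phi(x)-\phi(x')\|\le B$. Then
$$\|\mathbb E[\phi(X_{r+j})|X_r]-\nu(\phi)\|\le B(1-a)^j.$$
Let $m$ be the empirical measure of $N$ consecutive states. Summing this bound, and expanding the square, gives for any initial law
$$\|\mathbb E[(m-\nu)(\phi)]\|\le\frac B{aN},\qquad\mathbb E\|(m-\nu)(\phi)\|^2\le\frac{2B^2}{aN}.\tag{B.1}$$

By (B1), for every probability measure $m$ the map $\xi\mapsto H(m;z,\xi)$ is bounded by $1$ and is $2$-Lipschitz. The same is true of $\nabla F$. With $u=\nabla f(z,\nu_z(g))$,
$$\|H(m;z,\xi)-H(z,\xi)\|\le\|(m-\nu_z)(g)\|+\|(m-\nu_z)(\nabla g^\top u)\|.\tag{B.2}$$
The two functions on the right have oscillation at most $1$ and $2$.

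### B.2 Proof of Proposition 2.2

Write $\gamma=2^{-L}$ and $n=4^L$. By (B.1) and (B.2), for every $z$ and $\xi$,
$$\mathbb E\big[\|H(m'_l;z,\xi)-H(z,\xi)\|^2\,\big|\,z\big]\le C4^{-l},\qquad\mathbb E\big[\|\Delta_l(\xi)\|^2\,\big|\,z\big]\le C4^{-l}.$$
Each $\Delta_l$ is $4$-Lipschitz. Let $\bar\Delta_l(\xi)=\int\mathbb E[\Delta_l(\xi)|z]\,\pi(dz)$. The sum over levels telescopes, so $\|\sum_l\bar\Delta_l-\nabla F\|\le C\gamma$.

Consider one batch of $N$ samples, conditionally on all that precedes it. Suppose that each term has second moment at most $B^2$ given its outer state. Split each term into its conditional mean and a martingale difference. The thinned outer chain satisfies (B.1) with $a=1/2$. Hence the error of the batch average, relative to its mean under $\pi$, has second moment at most $CB^2/N$ and bias at most $CB/N$.

In step 1, $B=C2^{-l}$ and $N=A_lq_l^2$. The root mean square error is at most $C\gamma A_l^{-1/2}$.

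In step 2, $B=4\gamma$ and $N=A_lq_l$. Fewer than $q_l$ such batches follow each use of step 1. Their conditional biases add up to at most $C\gamma/A_l$. Their centred errors are martingale differences, with total second moment at most $C\gamma^2/A_l$.

It follows that $\mathbb E\|v_{l,j}-\bar\Delta_l(\xi_j)\|\le C\gamma A_l^{-1/2}$. Since $\sum_lA_l^{-1/2}\le C$, we obtain $\mathbb E\|v_j-\nabla F(\xi_j)\|\le C\gamma$.

As $\nabla F$ is $2$-Lipschitz,
$$F(\xi_{j+1})\le F(\xi_j)-\gamma\|\nabla F(\xi_j)\|+2\gamma\|v_j-\nabla F(\xi_j)\|+\gamma^2 .$$
Summing over $j$ and using (B1) 4 gives
$$\mathbb E\|\nabla F(\widehat\xi)\|\le\frac1{n\gamma}+C\gamma\le C2^{-L}.$$
Markov's inequality gives the stated accuracy.

Level $l$ uses at most $2nA_lq_l$ samples. The numbers of inner and outer transitions are therefore at most
$$\frac{4n}\varepsilon\sum_{l=0}^LA_l2^{L+l}\le\frac{C\,2^{4L}}\varepsilon\qquad\text{and}\qquad\frac{4n}{\varepsilon_K}\sum_{l=0}^LA_l2^{L-l}\le\frac{C\,2^{3L}}{\varepsilon_K}.\qquad\square$$

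### B.3 Proof of Proposition 2.3

We first repeat the argument of [1], keeping track of $\varepsilon$. Apply (B.1) to each inner chain, then use Minkowski's inequality and (B.2). This gives
$$\mathbb E\|H(m_l;z,\xi)-H(z,\xi)\|^2\le\frac C{\varepsilon2^l}.$$
Hence $\widehat H(z,\xi)$ is unbiased for $H(z,\xi)$, and
$$\mathbb E\|\widehat H(z,\xi)\|^2\le\frac C\varepsilon\sum_{l\ge1}\frac{2^{-l}}{\mathbb P_{\mathtt L}(l)}\le\frac C\varepsilon .$$

The outer chain is handled by the usual Poisson equation argument; see for example [9]. Let
$$\chi(z,\xi)=\langle\nabla F(\xi),H(z,\xi)-\nabla F(\xi)\rangle.$$
This function has $\pi$-mean zero, is bounded by $2$, and is $8$-Lipschitz in $\xi$. Thus $\widehat\chi=\sum_{r\ge1}K^r\chi$ is bounded by $C/\varepsilon_K$, is $C/\varepsilon_K$-Lipschitz in $\xi$, and satisfies $\widehat\chi-K\widehat\chi=K\chi$. Therefore
$$\Big|\sum_{j=1}^n\mathbb E\chi(Z_j,\xi_{j-1})\Big|=\Big|\sum_{j=1}^n\mathbb E\big[\widehat\chi(Z_{j-1},\xi_{j-1})-\widehat\chi(Z_j,\xi_{j-1})\big]\Big|\le\frac C{\varepsilon_K}\Big(1+\frac{n\gamma}{\sqrt\varepsilon}\Big).$$

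By smoothness of $F$,
$$\mathbb EF(\xi_j)\le\mathbb EF(\xi_{j-1})-\gamma\,\mathbb E\|\nabla F(\xi_{j-1})\|^2-\gamma\,\mathbb E\chi(Z_j,\xi_{j-1})+\frac{C\gamma^2}\varepsilon .$$
Summing over $j$, and using $\varepsilon\varepsilon_Kn\ge1$, we obtain
$$\mathbb E\|\nabla F(\widehat\xi)\|^2\le\frac1{n\gamma}+\frac{C\gamma}{\varepsilon\varepsilon_K}+\frac C{\varepsilon_Kn}\le\frac C{\sqrt{\varepsilon\varepsilon_Kn}} .$$
If the constant in the definition of $n$ is large, then $\|\nabla F(\widehat\xi)\|\le\delta$ with probability at least $7/8$.

An update at level $l$ costs $2^l$. For large $n$, all $n$ levels are at most $2\log_2n$ with probability at least $15/16$. The expected total cost of the updates at such levels is at most
$$Cn\sum_{l\le2\log_2n}(l+4)\log^2(l+4)\le Cn(\log n\,\log\log n)^2 .$$
By Markov's inequality, this cost exceeds sixteen times the bound with probability at most $1/16$. A union bound completes the proof. $\square$
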